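\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\dg}{^{\circ}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Conv}{Conv}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfnz}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{On the least number of points of a Steiner network without calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Steiner networks of a regular pentagon are known to admit no calibration. We show that no smaller example exists in the Euclidean plane. Every Steiner network connecting at most four points of $\R^2$ has a piecewise constant calibration in the sense of currents, a calibration on the covering space and, if the points are in convex position, a paired calibration. Planarity is essential: the vertices of a regular tetrahedron, and those of arbitrarily flat right pyramids over an equilateral triangle, have no calibration in the sense of currents. We close with a remark on the labelling of the points.
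\end{abstract}

\section{Introduction}

A \emph{Steiner network} for a finite set $S=\{p_1,\dots,p_n\}\subset\R^d$ is a shortest connected set containing $S$. We denote its length by $L(S)$. To prove that a given network is a shortest one, one must in principle exclude competitors of every topological type. A calibration excludes them all at once: it is a closed form whose integral is the same on all competitors, never exceeds their length, and equals the length of the candidate.

Three versions of this idea are in use in the plane. The paired calibrations of Lawlor and Morgan~\cite{LM} apply when $S$ is in convex position. Marchese and Massaccesi~\cite{MM} work with currents with coefficients in a normed group. Carioni and Pluda~\cite{CP1} use vector fields on a covering of $\R^2\setminus S$, following~\cite{Brakke,ABP}. The three notions are compared in~\cite{CP}. It is proved there that, in convex position, a calibration for currents produces one on the covering, and the case of other configurations is left open.

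None of the three methods always succeeds. For the vertices of a regular pentagon, Bonafini~\cite{Bon} (see also~\cite[Example 2.2]{BO}) found a current with half--integer multiplicities whose mass is less than $L(S)$. In~\cite[Example 5.1]{CP} the example is transferred to coverings, and hence to paired calibrations. In the positive direction, all triples of points are calibrated, and so are particular sets such as the square and, for currents, the regular hexagon with its centre~\cite{MM,CP1}. A numerical approach is developed in~\cite{MOV}. The general constructions of~\cite{Morgan,PP,FHLS} apply to stationary networks and give minimality in restricted classes of competitors, for instance those of the same topology or those close to the candidate. To our knowledge it was not known whether calibrations can already fail for four points.

\medskip

We prove that they cannot. For \emph{every} set of at most four points of $\R^2$, Theorem~\ref{currents} gives a calibration for currents that is piecewise constant, with at most four values. In convex position it also gives a paired calibration. Theorem~\ref{coverings} gives a calibration on the covering, with no assumption on the position of the points. This answers the question of~\cite{CP} in the first case in which it arises, that of a triangle with an interior point. Thus, for each of the three notions, the least cardinality of a planar set without calibrations is exactly five.

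The difficulty with four points is that two topologies compete. Which of them wins was studied by Pollak~\cite{Pollak} and by Du, Hwang, Song and Ting~\cite{DHST}, but a calibration must also exclude all competitors with real multiplicities. It is described by three scalar functions, subject to seven coupled bounds on their gradients. We show that two of the functions can be taken linear. The seven bounds then reduce to a single convex constraint on the gradient of the third, which is obtained from McShane's extension formula~\cite{McShane}. In the main case, the two linear functions are found by shortening the central edge of the network until a second Steiner network appears. On the covering one more step is needed, because the sheets are permuted around an interior point. We carry out this permutation inside an angle of at least $120\dg$ left free by the network.

\medskip

The second part of the paper shows that the result is lost under arbitrarily small perturbations out of the plane. If the centre of an equilateral triangle is lifted vertically by any height between $0$ (excluded) and three times the inradius, the resulting four points have no calibration for currents (Theorem~\ref{pyramid}). The regular tetrahedron is one of these sets. Hence in $\R^d$, $d\geq3$, the least cardinality is four. Sets of four points of $\R^3$ are treated in~\cite{BOO,BLMO} by calibrating within a prescribed pattern of multiplicities; our example shows that some such restriction is needed in general.

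\medskip

Section~\ref{notions} recalls the definitions and expresses them through potentials. Sections~\ref{four} and~\ref{cov} contain the constructions for currents and for coverings. Section~\ref{space} presents the example in $\R^3$, followed by a remark on the norm $\|\cdot\|_\natural$ of~\cite{CP}, which depends on the labelling of the points. The regularity of our fields is checked in the Appendix.

\section{Calibrations and potentials}\label{notions}

We use the following classical facts~\cite{GP}. A Steiner network is a finite tree of segments contained in $\Conv(S)$. Its vertices are the points of $S$ and possibly some triple junctions, and two edges with a common vertex form an angle of at least $120\dg$. We say that an oriented edge \emph{points to} $I\subset\{1,\dots,n\}$ if, once its interior is removed, the points of $S$ connected to its head are the $p_i$ with $i\in I$.

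For vectors or functions $x_1,\dots,x_n$ we write $x_I=\sum_{i\in I}x_i$. In the plane, $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$, and $v^\perp$ is the anticlockwise rotation of $v$ by $90\dg$.

\subsection{Currents with coefficients in a group \cite{MM}}

Let $g_1,\dots,g_{n-1}$ be the standard basis of $\R^{n-1}$ and $g_n=-(g_1+\dots+g_{n-1})$. The unit ball of the norm $\|\cdot\|_\flat$ is the convex hull of the vectors $g_I$. A Steiner network becomes a current if an edge pointing to $I$ is given the multiplicity $g_I$. This current has boundary $B=\sum_ig_i\delta_{p_i}$ and mass $L(S)$, which is the least mass of a rectifiable current with coefficients in $\Z^{n-1}$ and boundary $B$~\cite[Theorem 2.4]{MM}. Written row by row, the definition of calibration in the plane is the following (see~\cite[Section 2.3 and Appendix]{CP}).

\begin{dfnz}\label{defcur}
A \emph{calibration for currents} of a Steiner network $\St\subset\R^2$ is a family of fields $\Phi_1,\dots,\Phi_n:\R^2\to\R^2$ with sum zero such that
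\begin{itemize}
\item[(i)] each $\Phi_i^\perp$ is approximately regular and divergence free;
\item[(ii)] $|\Phi_I|\leq1$ for every $I\subset\{1,\dots,n\}$;
\item[(iii)] $\Phi_I\cdot\tau=1$ $\Ha^1$--a.e.\ on each edge of $\St$ with unit tangent $\tau$ that points to $I$.
\end{itemize}
\end{dfnz}

This notion does not depend on the labelling of $S$. In any dimension, a calibration, even in the generalized sense of~\cite[Definition 3.5]{MM}, implies that every normal current with coefficients in $\R^{n-1}$ and boundary $B$ has mass at least $L(S)$~\cite[Remark 3.6]{MM}.

\subsection{Partitions and coverings \cite{LM,ABP,CP1}}

Suppose that $S$ lies on the boundary of a convex set $\Omega\subset\R^2$ and is labelled anticlockwise. A Steiner network divides $\Omega$ into phases, the $j$--th being adjacent to the arc from $p_j$ to $p_{j+1}$. A \emph{paired calibration} consists of approximately regular divergence free fields $\phi_1,\dots,\phi_n$ with $|\phi_j-\phi_k|\leq2$ in $\Omega$ and $(\phi_j-\phi_k)\cdot\nu=2$ a.e.\ on the interface between the phases $j$ and $k$. Here $\nu$ is the unit normal entering the phase $j$.

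For an arbitrary $S\subset\R^2$, let $Y$ be the $n$--sheeted covering of $\R^2\setminus S$ used in~\cite{ABP,CP1,CP}. It is obtained by shifting the sheets by $i$ modulo $n$ across a cut from $p_i$ to $p_{i+1}$. A small anticlockwise loop around any point of $S$ therefore shifts the sheets by one, always in the same direction. This property determines $Y$ up to isomorphism, independently of the cuts and of the labelling. A set $E\subset Y$ of finite perimeter is \emph{constrained} if it contains exactly one point of almost every fibre and coincides with a prescribed sheet outside a large disc.

\begin{dfnz}\label{defcov}
A \emph{calibration on the covering} for a constrained set $E$ is an approximately regular field $\widetilde\Phi:Y\to\R^2$ such that
\begin{itemize}
\item[(1)] $\Div\widetilde\Phi=0$;
\item[(2)] the values of $\widetilde\Phi$ at two points of the same fibre are at distance at most $2$;
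\item[(3)] $\int_Y\widetilde\Phi\cdot D\chi_E=P(E)$.
\end{itemize}
\end{dfnz}

We need two known facts. The least perimeter of a constrained set is $2L(S)$, and every Steiner network is the projection of the boundary of a minimizer~\cite[Section 2]{CP1}. Moreover, if $\widetilde\Phi$ is approximately regular and divergence free, the integral in (3) has the same value for all constrained sets~\cite[Remark 4.4]{CP}.

\subsection{Potentials}

It is convenient to work with primitives of the fields, as in the proof of~\cite[Proposition 3.8]{MM}.

\begin{dfnz}
A \emph{system} is a family of vectors $x=(x_1,\dots,x_n)$ with sum zero and $|x_i|\leq1$ for all $i$. It is \emph{admissible} if $|x_I|\leq1$ for all $I$. We write $\langle x,p\rangle=\sum_ix_i\cdot p_i$. A \emph{potential} is a family $f=(f_1,\dots,f_n)$ of continuous functions on $\R^2$ with sum zero, affine on each of finitely many polygonal pieces, whose gradients form an admissible system on each piece.
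\end{dfnz}

\begin{lemma}\label{pot}
Let $f$ be a potential with $\sum_if_i(p_i)\geq L(S)$. Then equality holds, and $\Phi_i=\nabla f_i$ is a calibration for currents of every Steiner network of $S$. If $S$ is in convex position and labelled anticlockwise, the fields $\phi_j=2\nabla^\perp(f_1+\dots+f_j)$ form a paired calibration.
\end{lemma}

\begin{proof}
Orient the edges of a Steiner network arbitrarily. If the edge $\varepsilon$ goes from $\varepsilon^-$ to $\varepsilon^+$ and points to $I(\varepsilon)$, then
\[
\sum_if_i(p_i)=\sum_\varepsilon\big(f_{I(\varepsilon)}(\varepsilon^+)-f_{I(\varepsilon)}(\varepsilon^-)\big)\leq L(S)\,,
\]
because the associated current has boundary $B$ and each $f_I$ is $1$--Lipschitz. So equality holds on each edge, which is (iii). Condition (ii) holds by definition, and (i) is checked in the Appendix. Finally, for $k<j$ we have $\phi_j-\phi_k=2\nabla^\perp f_I$ with $I=\{k+1,\dots,j\}$, and the interface between the two phases, oriented with the phase $j$ on its left, points to $I$.
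\end{proof}

\begin{rem}\label{three}
Let $n\leq3$, in any dimension. For a leaf $p_i$ of the Steiner network let $x_i$ be the unit tangent of its edge, directed towards $p_i$. If one point is not a leaf, define its vector so that the sum is zero. By the angle condition $x$ is a system, and $\langle x,p\rangle=L(S)$. Every system with $n\leq3$ is admissible, so the linear functions $f_i(z)=x_i\cdot z$ give a constant calibration.
\end{rem}

\section{Calibrations for currents with four boundary points}\label{four}

For a quadruple $p=(p_1,\dots,p_4)$ set
\[
L_{12}(p)=\min_{s,s'}\big\{|p_1-s|+|p_2-s|+|s-s'|+|p_3-s'|+|p_4-s'|\big\}\,,
\]
and define $L_{23}$ and $L_{13}$ in the same way for the other two pairings. These functions are continuous, and the Steiner length is $L=\min\{L_{12},L_{23},L_{13}\}$. For a system $x$ we have
\[
\langle x,p\rangle=\sum_{i=1,2}x_i\cdot(p_i-s)+(x_1+x_2)\cdot(s-s')+\sum_{i=3,4}x_i\cdot(p_i-s')\,,
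\]
and similarly for the other pairings. Therefore, in any dimension,
\begin{equation}\label{dual}
|x_i+x_j|\leq1\quad\Longrightarrow\quad\langle x,p\rangle\leq L_{ij}(p)\,.
\end{equation}

\medskip
\textbf{A normal form}
\medskip

Let $\St$ be a Steiner network for four distinct points of the plane. Counting degrees, we see that either $\St$ is a \emph{tripod}, in which one point of $S$ is joined to the other three, or $\St$ has exactly one \emph{central edge} $[s',s]$ that separates two points of $S$ from the other two. Each end of the central edge is either a triple junction joined to two leaves, or a point of $S$ joined to one leaf.

Either end may be called $s$. After a rotation, and for a suitable labelling, we can write
\begin{equation}\label{normal}
\begin{gathered}
s=s'+\ell_0a\,,\qquad a=e(0)=x_1+x_2=-(x_3+x_4)\,,\\
p_i=s+\ell_ix_i\quad(i=1,2)\,,\qquad p_i=s'+\ell_ix_i\quad(i=3,4)\,,
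\end{gathered}
\end{equation}
with $\ell_i\geq0$ and with the following properties. The set of leaves $\Lf=\{i\geq1:\ell_i>0\}$ meets both pairs $\{1,2\}$ and $\{3,4\}$. For $i\in\Lf$, the vector $x_i$ is given by the corresponding formula among
\[
x_1=e(-\theta_1)\,,\quad x_2=e(\theta_2)\,,\quad x_3=-e(-\theta_3)\,,\quad x_4=-e(\theta_4)\,,\qquad\theta_i\in[0,60\dg]\,.
\]
If a pair consists of two leaves, both its angles are $60\dg$. For $i\notin\Lf$ the vector $x_i$ is defined by the first line of~\eqref{normal}, and has norm at most $1$. The tripod is also of this form, with $\ell_0=\ell_2=0$ and $\theta_1=0$. We call $x$ \emph{the system of} $\St$. It satisfies Maxwell's formula (see~\cite{GP})
\[
\langle x,p\rangle=\ell_0+\ell_1+\dots+\ell_4=L(S)\,.
\]
The system $(e(0),0,e(120\dg),e(240\dg))$ of the tripod is admissible.

\begin{lemma}\label{basic}
Every configuration of the form~\eqref{normal} satisfies $|x_1+x_3|\leq1$. If $\ell_0>0$, then
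\begin{equation}\label{args}
\begin{gathered}
\arg(p_1-p_3)\in(-60\dg,0]\,,\qquad\arg(p_2-p_4)\in[0,60\dg)\,,\\
\arg(p_2-p_3),\ \arg(p_1-p_4)\in(-60\dg,60\dg)\,.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Each of $x_1$ and $-x_3$ has the form $e(-\theta)$ or $a-e(\theta)$ with $\theta\in[0,60\dg]$. So both lie in the Reuleaux triangle with vertices $0$, $a$, $e(-60\dg)$, which has diameter $1$. The rest follows from $p_i-p_j=\ell_0a+\ell_ix_i-\ell_jx_j$ for $i\in\{1,2\}$, $j\in\{3,4\}$.
\end{proof}

The reflection in the horizontal axis and the rotation by $180\dg$ preserve the normal form, after the relabellings $(12)(34)$ and $(13)(24)$ respectively. So we can arrange that
\begin{equation}\label{red1}
\Lf\ \text{ is one of }\ \{1,2,3,4\},\ \{1,3,4\},\ \{1,4\},\ \{1,3\}\,.
\end{equation}
A leaf is never interior to $\Conv(S)$. Indeed, if $1\in\Lf$, all vectors $p_1-p_j$ with $j\neq1$ have argument in $[-120\dg,60\dg]$, and the other indices are symmetric. If $\Lf=\{1,4\}$, the points $p_2,p_3$ lie on a supporting line. If $\Lf=\{1,3\}$, the rotation exchanges $p_2$ and $p_4$. So we can also arrange that
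\begin{equation}\label{red2}
\text{if a point of $S$ is interior to $\Conv(S)$, it is $p_2$, and $\Lf=\{1,3,4\}$ or $\Lf=\{1,3\}$.}
\end{equation}
A normal form satisfying~\eqref{red1} and~\eqref{red2} is called \emph{reduced}. We call it \emph{shallow} if $\Lf=\{1,4\}$ and $\theta_1+\theta_4\leq60\dg$. In the shallow case $|x_1+x_4|\leq1$, so $x$ is admissible by Lemma~\ref{basic}.

\medskip
\textbf{A convex family of admissible systems}
\medskip

Given $\gamma\in[60\dg,120\dg]$, put $b=e(\gamma)$ and
\[
X(w)=(a-w,\ w,\ b-w,\ w-a-b)\,,\qquad K=\{w\in\R^2:|X_i(w)|\leq1\text{ for }i=1,\dots,4\}\,.
\]
Thus $X_1+X_2=a$ and $X_2+X_3=b$. The set $K$ is the intersection of the unit discs centred at the vertices of the rhombus $0,a,a+b,b$.

\begin{lemma}\label{rhombus}
\begin{itemize}
\item[(a)] The system $X(w)$ is admissible for every $w\in K$.
\item[(b)] If $X_1(w)$ or $-X_3(w)$ equals $e(\vartheta)$ with $\vartheta\in[-60\dg,\gamma-120\dg]$, then $w\in K$. The same holds if $X_2(w)$ or $-X_4(w)$ equals $e(\vartheta)$ with $\vartheta\in[\gamma-60\dg,60\dg]$.
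\end{itemize}
\end{lemma}

\begin{proof}
(a) We only have to bound $X_2+X_4=2w-a-b$, that is, to show that the distance $r$ from $w$ to the centre of the rhombus is at most $1/2$. The half diagonals are orthogonal and have lengths $c_1=\cos(\gamma/2)\geq1/2$ and $c_2=\sin(\gamma/2)\geq1/2$. Let $r_1,r_2$ be the absolute values of the coordinates of $w$ with respect to the diagonals. The condition $w\in K$ reads
\[
r^2+2c_1r_1\leq c_2^2\,,\qquad r^2+2c_2r_2\leq c_1^2\,.
\]
Adding these, we get $2r^2+r\leq2r^2+r_1+r_2\leq1$, and so $r\leq1/2$.

(b) In each of the four cases, $w$ is at distance $1$ from a vertex $V$ of the rhombus, and $w-V$ makes an angle of at most $60\dg$ with both sides issuing from $V$. So $w$ is within distance $1$ of the two adjacent vertices. The angle $\delta$ of the rhombus at $V$ lies in $[60\dg,120\dg]$, hence $w-V$ makes an angle $\delta'\leq60\dg-\delta/2\leq\delta/2$ with the diagonal from $V$. This diagonal has length $2\cos(\delta/2)$. The squared distance from $w$ to the opposite vertex is therefore $1+4\cos(\delta/2)\big(\cos(\delta/2)-\cos\delta'\big)\leq1$.
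\end{proof}

We say that $\gamma\in[60\dg,120\dg]$ is \emph{adapted} to the normal form~\eqref{normal} if
\begin{equation}\label{adapted}
\gamma\geq120\dg-\theta_i\ \text{ for }i\in\Lf\cap\{1,3\}\,,\qquad\gamma\leq60\dg+\theta_i\ \text{ for }i\in\Lf\cap\{2,4\}\,.
\end{equation}
Set $w_{12}=x_2$ and $w_{34}=b-x_3$, so that
\begin{equation}\label{xform}
x=\big(X_1(w_{12}),X_2(w_{12}),X_3(w_{34}),X_4(w_{34})\big)\,.
\end{equation}
If $\gamma$ is adapted, then $w_{12},w_{34}\in K$ by Lemma~\ref{rhombus}(b), since each pair contains a leaf. The main point is that the same set $K$ can also account for the competing pairing.

\begin{lemma}\label{key}
Let $\St$ be a Steiner network in reduced normal form, not shallow. There are an adapted angle $\gamma$ and points $w_{23},w_{41}\in K$ such that
\begin{equation}\label{yform}
y=\big(X_1(w_{41}),X_2(w_{23}),X_3(w_{23}),X_4(w_{41})\big)
\end{equation}
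satisfies $\langle y,p\rangle\geq L(S)$.
\end{lemma}

Before proving the lemma we derive the first main result from it.

\begin{thm}\label{currents}
Let $S\subset\R^2$ consist of at most four points. There is a potential $f$ with $\sum_if_i(p_i)=L(S)$ whose gradient takes at most four values. In particular every Steiner network of $S$ has a piecewise constant calibration for currents and, if $S$ is in convex position, a paired calibration.
\end{thm}

\begin{proof}
By Remark~\ref{three} we may suppose $n=4$. Put a Steiner network in reduced normal form. If it is shallow, take $f_i(z)=x_i\cdot z$. Otherwise apply Lemma~\ref{key}. Let $W\subset K$ be any finite set containing $w_{12},w_{23},w_{34},w_{41}$, and let $H(z)=\max_{w\in W}w\cdot z$. Define
\begin{align}
u(z)&=\min\big\{H(z-p_1)-H(p_2-p_1),\ H(z-p_3)-H(p_2-p_3)\big\}\,,\label{u}\\
f(z)&=\big(a\cdot z-u(z),\ u(z),\ b\cdot z-u(z),\ u(z)-(a+b)\cdot z\big)\,.\label{f}
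\end{align}
The function $u$ is piecewise affine with $\nabla u\in W$, and $\nabla f=X(\nabla u)$. By Lemma~\ref{rhombus}(a), $f$ is a potential. We have $u(p_2)=0$ and $u(p_i)\leq-H(p_2-p_i)$ for $i=1,3$. Hence, with $c=a\cdot p_1+b\cdot p_3-(a+b)\cdot p_4$,
\begin{align*}
\sum_if_i(p_i)&=c+u(p_4)-u(p_1)-u(p_3)\\
&\geq c+\min\big\{H(p_4-p_1)+H(p_2-p_3),\ H(p_4-p_3)+H(p_2-p_1)\big\}\,.
\end{align*}
On the other hand, by~\eqref{xform} and~\eqref{yform},
\begin{align*}
\langle y,p\rangle&=c+w_{41}\cdot(p_4-p_1)+w_{23}\cdot(p_2-p_3)\,,\\
\langle x,p\rangle&=c+w_{34}\cdot(p_4-p_3)+w_{12}\cdot(p_2-p_1)\,.
\end{align*}
So $\sum_if_i(p_i)\geq\min\{\langle y,p\rangle,\langle x,p\rangle\}=L(S)$, and Lemma~\ref{pot} applies (after relabelling, for the paired calibration). The choice $W=\{w_{12},w_{23},w_{34},w_{41}\}$ gives at most four values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
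We first treat two cases directly.

Suppose that $\Lf=\{1,3\}$. Let $\theta$ and $\theta'$ be the smaller and the larger of $\theta_1,\theta_3$. The angle $\gamma=120\dg-\theta$ is adapted. Take $w_{41}=w_{12}$ and $w_{23}=w_{34}$. Then $y-x=(0,v,0,-v)$ with $v=b+x_1-x_3-a$. Since $p_2-p_4=\ell_0a$,
\[
\langle y-x,p\rangle=\ell_0(\cos\gamma+\cos\theta+\cos\theta'-1)=\ell_0\big(\cos(60\dg-\theta)+\cos\theta'-1\big)\geq0\,.
\]

Suppose that $\Lf=\{1,3,4\}$ and $\theta_1=0$, which includes the tripod. Then $\gamma=120\dg$ is adapted and $x=X(0)$. We take $w_{23}=w_{41}=0$, that is, $y=x$.

In all remaining cases $\ell_0>0$, the indices $1$ and $4$ belong to $\Lf$, and $\theta_1+\theta_4>60\dg$. In particular $\theta_1>0$.

\smallskip
\emph{Step 1: a second Steiner network.} For $t\in[0,\ell_0]$ let $p(t)$ be the quadruple~\eqref{normal} with $\ell_0$ replaced by $t$ and $s'$ fixed. Put
\[
\lambda(t)=t+\ell_1+\dots+\ell_4=\langle x,p(t)\rangle\,.
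\]
Then $L(p(t))\leq\lambda(t)$, with equality at $t=\ell_0$. At $t=0$ the inequality is strict, because the edges leading to the first and fourth points meet at the angle $180\dg-\theta_1-\theta_4<120\dg$. Let $t_*\in(0,\ell_0]$ be the least $t$ for which equality holds, and let $q=p(t_*)$. The four points $q_i$ are distinct and satisfy~\eqref{args}.

By~\eqref{dual} and Lemma~\ref{basic}, both $L_{12}(p(t))$ and $L_{13}(p(t))$ are at least $\lambda(t)$. Hence $L_{23}(p(t))<\lambda(t)$ for $t<t_*$, and by continuity $L_{23}(q)=L(q)=\lambda(t_*)$. The five segments that realize $L_{23}(q)$ thus form, without overlaps, a Steiner network $\St'$ for $q$. If the middle segment is a point, the angle condition forces $\St'$ to be a tripod. Otherwise the central edge of $\St'$ separates $q_2,q_3$ from $q_4,q_1$.

Let $y$ be the system of $\St'$, written in the present coordinates and with $y_i$ attached to $q_i$. In both cases $|y_2+y_3|\leq1$, so~\eqref{dual} gives
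\[
t_*(y_1+y_2)\cdot a=\langle y,q\rangle-\langle y,p(0)\rangle\geq\lambda(t_*)-L_{23}(p(0))>\lambda(t_*)-\lambda(0)=t_*\,.
\]
We have proved that
\begin{equation}\label{slope}
(y_1+y_2)\cdot a>1\,.
\end{equation}
Consequently
\[
\langle y,p\rangle=\lambda(t_*)+(\ell_0-t_*)(y_1+y_2)\cdot a\geq\lambda(\ell_0)=L(S)\,.
\]
By~\eqref{slope} the system $y$ is not admissible, so $\St'$ is not a tripod. Hence $b=y_2+y_3$ is a unit vector, and we write $b=e(\gamma)$. With $w_{23}=y_2$ and $w_{41}=a-y_1$, formula~\eqref{yform} holds. It remains to prove that $\gamma$ is adapted and that $w_{23},w_{41}\in K$.

\smallskip
\emph{Step 2: the relative position of the two networks.} After the rotation that takes $b$ to $e(0)$, the network $\St'$ has a normal form. This lists the points in an order $(q_i,q_j,q_k,q_l)$ with $\{i,j\}=\{2,3\}$. Lemma~\ref{basic} gives $|y_i+y_k|\leq1$, so by~\eqref{slope} the set $\{i,k\}$ is neither $\{1,2\}$ nor $\{3,4\}$. The order is therefore $(2,3,4,1)$ or $(3,2,1,4)$.

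By~\eqref{args} applied to $\St'$, we have $\det(q_i-q_k,q_j-q_l)\geq0$. By~\eqref{args} applied to $p(t_*)$, and since $\theta_1>0$, we have $\det(q_1-q_3,q_2-q_4)>0$. This excludes $(3,2,1,4)$. So the order is $(2,3,4,1)$, and~\eqref{args} for $\St'$ becomes
\begin{equation}\label{args2}
\begin{gathered}
\arg(q_2-q_4)\in(\gamma-60\dg,\gamma]\,,\qquad\arg(q_3-q_1)\in[\gamma,\gamma+60\dg)\,,\\
\arg(q_3-q_4),\ \arg(q_2-q_1)\in(\gamma-60\dg,\gamma+60\dg)\,.
\end{gathered}
\end{equation}
We know that $\arg(q_2-q_4)\in[0,60\dg)$ and $\arg(q_3-q_1)\in(120\dg,180\dg]$. Modulo $360\dg$, the first line of~\eqref{args2} then gives $\gamma\in[0,120\dg)$ and $\gamma\in(60\dg,180\dg]$. Thus $\gamma\in(60\dg,120\dg)$.

\smallskip
\emph{Step 3: the angle $\gamma$ is adapted.} For a pair consisting of two leaves of $\St$, the conditions~\eqref{adapted} only say that $\gamma\in[60\dg,120\dg]$. Suppose that $i$ is the only leaf of its pair. Then the vector $q_2-q_1$ (if $i\leq2$) or $q_3-q_4$ (if $i\geq3$) has argument $180\dg-\theta_i$ when $i$ is odd, and $\theta_i$ when $i$ is even. So~\eqref{adapted} follows from the second line of~\eqref{args2}.

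\smallskip
\emph{Step 4: the points $w_{23},w_{41}$ belong to $K$.} By the normal form of $\St'$:
\begin{itemize}
\item if $q_2$ (resp.\ $q_4$) is a leaf of $\St'$, then $y_2$ (resp.\ $-y_4$) equals $e(\vartheta)$ with $\vartheta\in[\gamma-60\dg,\gamma]$;
\item if $q_1$ (resp.\ $q_3$) is a leaf of $\St'$, then $y_1$ (resp.\ $-y_3$) equals $e(\vartheta)$ with $\vartheta\in[\gamma-180\dg,\gamma-120\dg]$.
\end{itemize}
Each of the pairs $\{2,3\}$ and $\{4,1\}$ contains a leaf of $\St'$. By Lemma~\ref{rhombus}(b) it is enough to show that $|\vartheta|\leq60\dg$ for such a leaf. If the pair consists of two leaves, then $\vartheta$ is $\gamma-60\dg$ or $\gamma-120\dg$, and we are done. If it contains only one, then $\vartheta$ is the argument of $q_2-q_3$ or of $q_1-q_4$, and we conclude by the second line of~\eqref{args}.
\end{proof}

\section{Calibrations on the covering}\label{cov}

Around a point of $S$ interior to $\Conv(S)$, the field on each sheet has to be turned into the field on the next one. The following lemma tells how much change fits into a given angle.

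\begin{lemma}\label{sector}
Let $\omega\in(0,180\dg)$ and $m=2-2\cos(\omega/2)$. Define $\mu:[0,\omega]\to[0,1]$ by
\[
\mu(\vartheta)=\frac{1-\cos\vartheta}{m}\quad\text{for }\vartheta\leq\omega/2\,,\qquad\mu(\omega-\vartheta)=1-\mu(\vartheta)\,.
\]
If $\alpha,\beta\in[-1,1]$ and $|\alpha-\beta|\leq m$, then the function given in polar coordinates by
\[
G(r,\vartheta)=r\big((1-\mu(\vartheta))\alpha+\mu(\vartheta)\beta\big)
\]
satisfies $|\nabla G|\leq1$ in the sector $0<\vartheta<\omega$.
\end{lemma}

\begin{proof}
The function $\mu$ is well defined and of class $C^1$, since $\mu(\omega/2)=1/2$. By symmetry suppose $\vartheta\leq\omega/2$. With $\delta=(\beta-\alpha)/m$ we have
\[
|\nabla G|^2=\big(\alpha+\delta(1-\cos\vartheta)\big)^2+\delta^2\sin^2\vartheta=\alpha^2+2\delta(\alpha+\delta)(1-\cos\vartheta)\,.
\]
This is an affine function of $1-\cos\vartheta\in[0,m/2]$. Its values at the endpoints are $\alpha^2\leq1$ and
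\[
\alpha\beta+\frac{(\alpha-\beta)^2}{m}\leq\alpha\beta+|\alpha-\beta|=1-(1-\max\{\alpha,\beta\})(1+\min\{\alpha,\beta\})\leq1\,.\qedhere
\]
\end{proof}

\begin{thm}\label{coverings}
Let $S\subset\R^2$ consist of at most four points, in arbitrary position. There is a field on $Y$ that is a calibration on the covering for every constrained set of least perimeter.
\end{thm}

\begin{proof}
Let $C=\Conv(S)$ and let $\Pi:\R^2\to C$ be the nearest point projection, which is $1$--Lipschitz. Indices are taken modulo $n$. Given a potential $f$, we put $F_j=f_1+\dots+f_j$. Then $F_j-F_{j-1}=f_j$, and all differences $F_j-F_k$ are $1$--Lipschitz.

\smallskip
\emph{Step 1: a criterion.} Suppose we have disjoint simple polygonal lines $R_i$ from $p_i$ to infinity, in anticlockwise order at infinity. Suppose that $\Gamma\supset S$ is a polygonal tree, with leaves in $S$, that meets each $R_i$ only at $p_i$. Finally, suppose that on $D=\R^2\setminus\bigcup_iR_i$ we have continuous functions $\widehat F_1,\dots,\widehat F_n$, with bounded gradients and piecewise $C^1$ in the sense of the Appendix, such that:
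\begin{itemize}
\item[(A)] $|\nabla\widehat F_j-\nabla\widehat F_k|\leq1$ for all $j,k$;
\item[(B)] along each $R_i$, oriented towards infinity, the left trace of $\widehat F_{j+1}$ and the right trace of $\widehat F_j$ differ by a constant, for every $j$;
\item[(C)] $\widehat F_j$ tends to $F_j(p_i)$ at $p_i$, where $f$ is a potential with $\sum_if_i(p_i)=L(S)$.
\end{itemize}
We claim that the theorem follows. The covering $Y$ consists of $n$ copies $D_j$ of $D$, glued so that crossing any $R_i$ from right to left leads from $D_j$ to $D_{j+1}$. Set $\widetilde\Phi=2\nabla^\perp\widehat F_j$ on $D_j$. By (B), near every point of $Y$ this is the rotated gradient of a Lipschitz, piecewise $C^1$ function. So it is approximately regular and divergence free, and (A) gives condition (2).

The set $D\setminus\Gamma$ has $n$ components $U_j$, where $U_j$ lies between $R_j$ and $R_{j+1}$. Let $E$ be the union of the lifts of $U_j$ to $D_j$. It has no boundary above the lines $R_i$. After a cyclic renumbering of the copies $D_j$, it coincides with the prescribed sheet near infinity, so it is constrained. Its boundary in $D_j$, oriented with $U_j$ on the left, is the path of $\Gamma$ from $p_{j+1}$ to $p_j$. Therefore
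\[
\int_Y\widetilde\Phi\cdot D\chi_E=2\sum_j\big(F_j(p_j)-F_j(p_{j+1})\big)=2\sum_jf_j(p_j)=2L(S)\,.
\]
By the two facts recalled after Definition~\ref{defcov}, condition (3) holds for every minimizer.

\smallskip
\emph{Step 2: the case $S\subset\partial C$.} This includes collinear sets and all sets with $n\leq3$. Let $R_i$ be a half--line leaving $p_i$ in an outer normal direction to $C$. Since $\Pi(R_i)=\{p_i\}$, these half--lines are disjoint. Label the points so that the $R_i$ are in anticlockwise order. Take $f$ from Theorem~\ref{currents}, let $\Gamma$ be a Steiner network and set $\widehat F_j=F_j\circ\Pi$. These functions are constant along each $R_i$, and (A), (B), (C) hold.

\smallskip
\emph{Step 3: the potential near an interior point.} Suppose now that a point of $S$ is interior to $C$. Put a Steiner network in reduced normal form. By~\eqref{red2} the interior point is $p_2=s$, which we take as the origin, and the network is not shallow. Let $\gamma$ be given by Lemma~\ref{key}.

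The point $p_1$ has direction $\tau_1=e(-\theta)$, where $\theta=\theta_1$. The point $p_3$ has direction $\tau_3=e(\psi)$ with $\psi\in[120\dg,180\dg]$, and $\arg p_4\in[180\dg,240\dg]$. Since the origin is interior to $C$, the vertices $p_1,p_3,p_4$ of $C$ are in anticlockwise order and $\omega=\psi+\theta<180\dg$. Put $\theta'=\psi-\gamma$. Using~\eqref{adapted} we obtain
\begin{equation}\label{angles}
\gamma\leq120\dg\,,\qquad\gamma+\theta\geq120\dg\,,\qquad\gamma+\theta'\geq120\dg\,,\qquad\gamma+\theta+\theta'=\omega<180\dg\,.
\end{equation}
In particular $\theta,\theta'\in[0,60\dg)$.

The point $w_*=b-\tau_3$ satisfies $-X_3(w_*)=e(\psi-180\dg)$, and $\psi-180\dg\in[-60\dg,\gamma-120\dg]$. So $w_*\in K$ by Lemma~\ref{rhombus}(b). We define $f$ by~\eqref{u} and~\eqref{f} with $W=\{w_{12},w_{23},w_{34},w_{41},w_*\}$. By the proof of Theorem~\ref{currents}, it is a potential with $\sum_if_i(p_i)=L(S)$.

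Since $H$ is subadditive, $u(z)\geq-H(-z)$ for all $z$. For $i=1,3$ and $z\in[0,p_i]$, the corresponding term of the minimum in~\eqref{u} equals $-H(-z)$. Hence $u(z)=-H(-z)$ on these two segments. Now $X_1(w_{12})=\tau_1$ and $X_3(w_*)=\tau_3$, while $|X_1|,|X_3|\leq1$ on $W$. So the maxima defining $H(-\tau_1)$ and $H(-\tau_3)$ are attained at $w_{12}$ and $w_*$ respectively. It follows that
\[
u(r\tau_1)=r(\cos\theta-1)\ \text{ on }[0,p_1]\,,\qquad u(r\tau_3)=r(\cos\theta'-1)\ \text{ on }[0,p_3]\,.
\]
We have $(F_1,F_2,F_3,F_4)=(a\cdot z-u,\ a\cdot z,\ (a+b)\cdot z-u,\ 0)$. Thus $F_j(r\tau_1)=r\alpha_j$ on the first segment and $F_{j+1}(r\tau_3)=r\beta_j$ on the second, where
\begin{align*}
(\alpha_1,\dots,\alpha_4)&=\big(1,\ \cos\theta,\ 1+\cos(\gamma+\theta),\ 0\big)\,,\\
(\beta_1,\dots,\beta_4)&=\big(\cos\psi,\ 1+\cos\psi,\ 0,\ 1+\cos\psi-\cos\theta'\big)\,.
\end{align*}
Note the shift of index in the definition of $\beta_j$. As the differences $F_j-F_k$ are $1$--Lipschitz, $|\alpha_j-\alpha_k|\leq1$ and $|\beta_j-\beta_k|\leq1$. We claim that
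\begin{equation}\label{osc}
|(\beta_j-\beta_k)-(\alpha_j-\alpha_k)|\leq m=2-2\cos(\omega/2)\qquad\text{for all }j,k\,.
\end{equation}
The four numbers $\beta_j-\alpha_j+1-\cos\psi$ are
\[
0\,,\qquad2-\cos\theta\,,\qquad-\cos(\gamma+\theta)-\cos(\gamma+\theta')\,,\qquad2-\cos\theta'\,.
\]
They are nonnegative by~\eqref{angles}, so it is enough to bound them by $m$. From $\omega\geq120\dg+\theta$ we get
\[
2\cos\frac\omega2\leq2\cos\Big(60\dg+\frac\theta2\Big)=\cos\frac\theta2-\sqrt3\sin\frac\theta2\leq1-2\sin^2\frac\theta2=\cos\theta\,.
\]
This bounds the second number, and the fourth is treated in the same way. For the third, we use $120\dg\leq(\omega+\gamma)/2\leq\omega/2+60\dg<150\dg$ to obtain
\begin{align*}
-\cos(\gamma+\theta)-\cos(\gamma+\theta')&=-2\cos\frac{\omega+\gamma}2\cos\frac{\theta-\theta'}2\leq-2\cos\Big(\frac\omega2+60\dg\Big)\\
&=2\cos\Big(\frac\omega2-60\dg\Big)-2\cos\frac\omega2\leq m\,.
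\end{align*}
This proves~\eqref{osc}.

\smallskip
\emph{Step 4: permuting the sheets.} Let $T$ be the triangle $p_1p_2p_3$, whose angle at $p_2$ is $\omega$. In polar coordinates, with $\vartheta$ measured from $\tau_1$, define on $T$
\[
G_j=r\big((1-\mu(\vartheta))\alpha_j+\mu(\vartheta)\beta_j\big)\,.
\]
By~\eqref{osc} and Lemma~\ref{sector}, $|\nabla G_j-\nabla G_k|\leq1$. Let $\sigma\subset T$ be the bisector from $p_2$ to the side $[p_1,p_3]$. On $C\setminus\sigma$ set
\[
\widehat F_j=\begin{cases}G_j&\text{in }T\cap\{\vartheta<\omega/2\}\,,\\ G_{j-1}&\text{in }T\cap\{\vartheta>\omega/2\}\,,\\ F_j&\text{in }C\setminus T\,.\end{cases}
\]
By the definition of $\alpha_j$ and $\beta_j$, these functions are continuous across $[p_2,p_1]$ and $[p_2,p_3]$. Along $\sigma$, the left trace of $\widehat F_{j+1}$ and the right trace of $\widehat F_j$ both equal $G_j$.

Let $R_2=\Pi^{-1}(\sigma)$, which is $\sigma$ followed by a half--line normal to $[p_1,p_3]$. Choose $R_1,R_3,R_4$ as in Step 2, and extend $\widehat F_j$ to $D$ by composing with $\Pi$. The four lines are disjoint and in anticlockwise order. All traces are constant along their parts outside $C$, so (A), (B), (C) hold. We conclude by Step 1, with $\Gamma$ the union of the three segments $[p_2,p_i]$.
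\end{proof}

\begin{rem}
The convex relaxation on the covering is therefore exact for four points. Let $v$ be a constrained $BV$ function on $Y$ with values in $[0,1]$. By (2), the local convex envelope of~\cite{CCP} (see~\cite[Section 4]{CP}) evaluated at $v$ is at least $\int_Y\widetilde\Phi\cdot Dv$, and this integral equals $2L(S)$ by~\cite[Remark 4.4]{CP}.
\end{rem}

\section{Four points of $\R^3$ without calibrations}\label{space}

An equilateral triangle together with its centre has a constant calibration, since its Steiner network is a tripod. We now lift the centre out of the plane. The combinatorial pattern of our competitor is a known source of gaps in relaxations of the Steiner problem on graphs (see~\cite{Vicari}); compare also the non--Euclidean example in~\cite[Section 4]{MM}.

\begin{thm}\label{pyramid}
Let $0<h\leq3$ and let $S\subset\R^3$ consist of
\[
p_1=(-1,\sqrt3,0)\,,\quad p_2=(-1,-\sqrt3,0)\,,\quad p_3=(2,0,0)\,,\quad p_4=(0,0,h)\,.
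\]
There is a polyhedral current with coefficients in $\frac12\Z^3$, with boundary $B$, whose mass with respect to $\|\cdot\|_\flat$ is less than $L(S)$. Hence no Steiner network of $S$ has a calibration for currents, even in the generalized sense. For $h=2\sqrt2$ the points are the vertices of a regular tetrahedron.
\end{thm}

\begin{proof}
Fix $t\in(0,h]$ and put $c=(0,0,t)$. For $1\leq i<j\leq3$ let $m_{ij}$ be the midpoint of $[p_i,p_j]$, so that $|c-m_{ij}|=\sqrt{1+t^2}$. Let $s_{ij}$ be the point of $[m_{ij},c]$ at distance $1$ from $m_{ij}$. It is at distance $2$ from $p_i$ and from $p_j$. Consider the current formed by
\begin{itemize}
\item the segment from $c$ to $p_4$, with multiplicity $g_4$;
\item the three segments from $c$ to $s_{ij}$, with multiplicity $(g_i+g_j)/2$;
\item the six segments from $s_{ij}$ to $p_k$, $k\in\{i,j\}$, with multiplicity $g_k/2$.
\end{itemize}
Its boundary is $B$ and its mass is
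\[
M(t)=\tfrac92+\tfrac32\sqrt{1+t^2}+h-t\,.
\]

By symmetry $L(S)=L_{12}(p)$. The set $S'=\{m_{12},p_3,p_4\}$ lies in the plane orthogonal to $e_2=(0,1,0)$. Remark~\ref{three} gives a system $(v,v_3,v_4)$ in that plane with $v\cdot m_{12}+v_3\cdot p_3+v_4\cdot p_4=L(S')$. Applying~\eqref{dual} to the system $\big(\frac12v+\frac{\sqrt3}2e_2,\ \frac12v-\frac{\sqrt3}2e_2,\ v_3,\ v_4\big)$, we find
\[
L(S)\geq3+L(S')\,.
\]

Suppose first that $h\leq3/4$. The angles of the triangle $S'$ at $m_{12}$ and $p_3$ add up to at most $\arctan\frac34+\arctan\frac38=\arctan\frac{36}{23}<60\dg$. So the angle at $p_4$ exceeds $120\dg$, and $L(S')=\rho+\sqrt{3+\rho^2}$ with $\rho=\sqrt{1+h^2}>1$. Then
\[
L(S)-M(h)\geq\sqrt{3+\rho^2}-\frac{3+\rho}2>0\,,
\]
because $4(3+\rho^2)-(3+\rho)^2=3(\rho-1)^2$.

Suppose now that $h\geq3/4$. The point $o=(\frac12,0,-\frac{3\sqrt3}2)$ forms an equilateral triangle with $m_{12}$ and $p_3$. Ptolemy's inequality gives $|s-m_{12}|+|s-p_3|\geq|s-o|$ for every $s$, hence
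\[
L(S')^2\geq|p_4-o|^2=h^2+3\sqrt3\,h+7>h^2+5.196\,h+7\,.
\]
If $h\leq1$, take $t=3/4$. Then $M(t)-3=h+\frac{21}8$, and $L(S')^2-(M(t)-3)^2>0.109-0.054\,h>0$. If $1\leq h\leq3$, take $t=2/\sqrt5$. Then $M(t)-3=h+\frac{3+\sqrt5}2$, and $L(S')^2-(M(t)-3)^2>0.145-0.041\,h>0$. In both cases $M(t)<3+L(S')\leq L(S)$.
\end{proof}

The proof is unchanged if $\R^3$ is regarded as a subspace of $\R^d$. Combining Remark~\ref{three} and Theorems~\ref{currents}, \ref{coverings} and~\ref{pyramid} with the pentagon of~\cite{Bon} and~\cite[Example 5.1]{CP}, we obtain the following.

\begin{cor}
In $\R^2$, the least cardinality of a set whose Steiner networks have no calibration is five. This holds for currents with the norm $\|\cdot\|_\flat$, for coverings and, among sets in convex position, for paired calibrations. In $\R^d$ with $d\geq3$, for currents with the norm $\|\cdot\|_\flat$, the least cardinality is four.
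\end{cor}

\subsection{A remark on the labelling}

Carioni and Pluda~\cite[Section 3]{CP} also consider the norm $\|\cdot\|_\natural$, whose unit ball is the convex hull of those $g_I$ for which $I$ is an interval modulo $n$. In a $\natural$--calibration, condition (ii) of Definition~\ref{defcur} is required only for intervals. Call a labelling \emph{compatible} with a Steiner network if all edges point to intervals. For such a labelling the network minimizes the $\natural$--mass among currents with integer coefficients and boundary $B$, as in the proof of~\cite[Lemma 3.3]{CP}.

For at most four points of the plane, Theorem~\ref{currents} gives a $\natural$--calibration for every compatible labelling. For the regular pentagon labelled anticlockwise there is none, since it would give a paired calibration. Other compatible labellings behave differently, as we now show. The argument is close to the constant calibrations with coefficients in $\R^2$ of~\cite{Morgan,PP}.

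\begin{prop}\label{label}
Let $\St\subset\R^2$ be a Steiner network for $n\geq3$ points, all of which are leaves. There is a compatible labelling for which $\St$ has a constant $\natural$--calibration.
\end{prop}

\begin{proof}
After a rotation, every edge is parallel to one of the vectors $v_k=e(k\cdot120\dg)$, $k=0,1,2$; we give it the colour $k$. Call a junction positive if its edges leave it in the directions $v_0,v_1,v_2$, and negative if they leave it in the opposite directions. Redraw the abstract tree in a disc, with the leaves on the boundary, so that the colours $0,1,2$ run anticlockwise around positive junctions and clockwise around negative ones. Label the leaves anticlockwise in this drawing. This labelling is compatible.

Let $\Phi_i$ be the unit tangent, in the original network, of the edge directed towards $p_i$. Since the tangents balance at each junction, an edge pointing to $I$ has unit tangent $\Phi_I$. This gives (i) and (iii).

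Assign the vector $\phi_j=\Phi_1+\dots+\Phi_j$ to the region of the drawing between the leaves $j$ and $j+1$. When we cross an oriented edge from right to left, this vector increases by the original unit tangent of the edge. So, turning anticlockwise around a positive junction or clockwise around a negative one, we add $v_0,v_1,v_2$ in this cyclic order. The three values around any junction therefore form a translate of $\Delta=\{0,v_0,v_0+v_1\}$. Adjacent junctions share two of these values, and two translates of $\Delta$ with two common points coincide. Hence all the $\phi_j$ lie in a single translate of $\Delta$. Thus $|\phi_j-\phi_k|\leq1$, which is (ii) for intervals.
\end{proof}

The proposition applies to the regular pentagon. For a suitable compatible labelling, it thus has a $\natural$--calibration, although it has no calibration in any of the other three senses. The proof uses only the angle condition, so a $\natural$--calibration for a freely chosen labelling does not by itself show that a network is a shortest one.

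\section*{Appendix: Regularity of the fields}

A bounded Borel field is \emph{approximately regular} if it has traces on both sides of every Lipschitz curve, and the normal components of the two traces and of the field agree $\Ha^1$--a.e.\ on the curve (see~\cite[Appendix]{CP}).

We call a function \emph{piecewise $C^1$} if its domain is divided by finitely many segments and half--lines into pieces, on each of which the gradient extends continuously to the closure except at finitely many points. Each field for which we claimed approximate regularity is locally of the form $\nabla^\perp F$, with $F$ Lipschitz and piecewise $C^1$. On each dividing line we assign to the field its limit from one side, using the same side for all components or for all points of a fibre. At the finitely many remaining points we assign the value zero. The bounds (ii) and (2) then hold everywhere.

A rotated gradient is divergence free in the sense of distributions. Off the dividing lines and the exceptional points the field is continuous. At $\Ha^1$--almost every point where a Lipschitz curve meets a dividing line, the two are tangent. There the traces on the curve are the one--sided limits of the field, and their normal components agree because both are given by the tangential derivative of $F$. Hence the field is approximately regular.

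\begin{thebibliography}{99}

\bibitem{ABP} S.~Amato, G.~Bellettini and M.~Paolini, \emph{Constrained BV functions on covering spaces for minimal networks and Plateau's type problems}, Adv. Calc. Var. \textbf{10} (2017).

\bibitem{BLMO} S.~Baldo, V.~P.~C.~Le, A.~Massaccesi and G.~Orlandi, \emph{Energy minimizing maps with prescribed singularities and Gilbert--Steiner optimal networks}, arXiv:2112.12511.

\bibitem{Bon} M.~Bonafini, \emph{Convex relaxation and variational approximation of the Steiner problem: theory and numerics}, Geom. Flows \textbf{3} (2018).

\bibitem{BOO} M.~Bonafini, G.~Orlandi and \'E.~Oudet, \emph{Variational approximation of functionals defined on $1$--dimensional connected sets in $\R^n$}, arXiv:1904.09328.

\bibitem{BO} M.~Bonafini and \'E.~Oudet, \emph{A convex approach to the Gilbert--Steiner problem}, arXiv:1810.05417.

\bibitem{Brakke} K.~Brakke, \emph{Soap films and covering spaces}, J. Geom. Anal. \textbf{5} (1995).

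\bibitem{CP1} M.~Carioni and A.~Pluda, \emph{Calibrations for minimal networks in a covering space setting}, arXiv:1707.01448.

\bibitem{CP} M.~Carioni and A.~Pluda, \emph{On different notions of calibrations for minimal partitions and minimal networks in $\R^2$}, arXiv:1805.11397.

\bibitem{CCP} A.~Chambolle, D.~Cremers and T.~Pock, \emph{A convex approach to minimal partitions}, SIAM J. Imaging Sci. \textbf{5} (2012).

\bibitem{DHST} D.~Z.~Du, F.~K.~Hwang, G.~D.~Song and G.~Y.~Ting, \emph{Steiner minimal trees on sets of four points}, Discrete Comput. Geom. \textbf{2} (1987), 401--414.

\bibitem{FHLS} J.~Fischer, S.~Hensel, T.~Laux and T.~M.~Simon, \emph{Local minimizers of the interface length functional based on a concept of local paired calibrations}, arXiv:2212.11840.

\bibitem{GP} E.~N.~Gilbert and H.~O.~Pollak, \emph{Steiner minimal trees}, SIAM J. Appl. Math. \textbf{16} (1968), 1--29.

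\bibitem{LM} G.~Lawlor and F.~Morgan, \emph{Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms}, Pacific J. Math. \textbf{166} (1994).

\bibitem{MM} A.~Marchese and A.~Massaccesi, \emph{The Steiner tree problem revisited through rectifiable $G$--currents}, Adv. Calc. Var. \textbf{9} (2016); numbering as in arXiv:1408.2696.

\bibitem{MOV} A.~Massaccesi, \'E.~Oudet and B.~Velichkov, \emph{Numerical calibration of Steiner trees}, Appl. Math. Optim. \textbf{79} (2019).

\bibitem{McShane} E.~J.~McShane, \emph{Extension of range of functions}, Bull. Amer. Math. Soc. \textbf{40} (1934).

\bibitem{Morgan} F.~Morgan, \emph{Clusters with multiplicities in $\R^2$}, Pacific J. Math. \textbf{221} (2005).

\bibitem{PP} A.~Pluda and M.~Pozzetta, \emph{Minimizing properties of networks via global and local calibrations}, arXiv:2206.11034.

\bibitem{Pollak} H.~O.~Pollak, \emph{Some remarks on the Steiner problem}, J. Combin. Theory Ser. A \textbf{24} (1978), 278--295.

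\bibitem{Vicari} R.~Vicari, \emph{Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation}, arXiv:2002.07912.

\end{thebibliography}

\end{document}
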